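# Volatility estimation from local minima: minimax rates and the critical bin-width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quotes above a latent price are usually reduced to their minima over time bins before volatility is estimated. We determine what this reduction costs. The quotes form a point process of intensity $n$ above a continuous martingale, whose volatility may react to past quotes and has mean-square regularity $H\in[0,1/2]$. For bins of width $h\asymp n^{-\beta}$, $\beta\ge2/3$, the minimax rate for the integrated squared volatility based on the minima is $n^{-1/3}\vee(nh^{2+H})^{1/2}$, up to a factor $n^{o(1)}$. At the customary width $n^{-2/3}$ the exponent thus drops from $1/3$ to $(1+2H)/6$. It is restored exactly when $\beta\ge5/(6+3H)$. The lower bound rests on steering the joint law of a martingale and its lowest quote by small changes of the volatility.

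## 1. Introduction

Let an efficient log-price follow the martingale
$$X_t=\int_0^t\sigma_s\,dW_s,\qquad t\in[0,1],$$
where $W$ is an $(\mathcal F_t)$-Brownian motion. Ask quotes $\mathcal Y_j=X_{T_j}+\varepsilon_j$ arrive at times $T_j$. Here $(T_j,\varepsilon_j)$ are the atoms of an $(\mathcal F_t)$-Poisson random measure on $[0,1]\times(0,\infty)$ with known intensity $n\,dt\,d\varepsilon$. The target is $IV=\int_0^1\sigma_t^2\,dt$. If $X$ is independent of the Poisson measure, this is the stochastic boundary model of Bibinger, Jirak and Reiß [4], without drift. We only require $\sigma$ to be adapted, so it may also respond to quotes already posted.

In [4] the optimal rate $n^{-1/3}$ is attained when $\sigma$ is an Itô semi-martingale. The estimator depends on the data only through the local minima
$$m_k=\min\{\mathcal Y_j:\ T_j\in[kh,(k+1)h)\},\qquad k=0,\dots,h^{-1}-1,$$
with $h\asymp n^{-2/3}$. This width balances the motion $h^{1/2}$ of the boundary against the smallest error $(nh)^{-1}$ on a bin. Under a constant boundary the minimum is a sufficient statistic, so one expects little to be lost.

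We ask whether this expectation is correct. How accurate is the *best* estimator based on the local minima, and how narrow must the bins be to preserve the optimal rate? Let $\mathcal R_n(h,H)$ be the minimax risk of such estimators when $\sigma$ has regularity $H\in[0,1/2]$, as defined in Section 3. We prove for $h\asymp n^{-\beta}$, $\beta\ge2/3$, that
$$\mathcal R_n(h,H)=\Big(n^{-1/3}\vee\sqrt{nh^{2+H}}\Big)\,n^{o(1)}.\tag{1.1}$$

At $\beta=2/3$ the exponent is $(1+2H)/6$. The semi-martingale regularity $H=1/2$ of [4] is therefore exactly the threshold below which these minima lose the optimal rate. For merely bounded volatility they lose half of the exponent. For the empirical value $H\approx0.1$ of [8] the rate is $n^{-1/5}$, slower than the rate $n^{-1/4}$ of pre-averaging under centred noise [10]. The loss is due to the binning alone, since it disappears at the critical width $h\asymp n^{-5/(6+3H)}$.

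A formal expansion, which is not used in the proofs, explains the mechanism. For deterministic volatility and narrow bins,
$$\mathbb E[m_0]\approx\frac1{nh}-\frac{nh^2}{2}\int_0^1s(1-s)\,\sigma_{sh}^2\,ds .$$
Moving variance between the centre and the edges of a bin, with amplitude $h^H$, shifts the expected minimum by about $nh^{2+H}$. We show that the entire law can be shifted by almost this amount. A hidden offset of that size in turn conceals a change of $IV$ of the order of its square root.

Local minima also underlie the subsequent work on spot volatility [1] and jump detection [3], which admits rough volatility and uses bins slightly wider than $n^{-2/3}$. The same balance is proposed for other noise tails in [2]. We know of no earlier lower bound specific to the experiment of observing minima, and of no analysis that calls for narrower bins.

Our estimator combines the autocovariance correction of Zhou [15] with a counting correction in the spirit of Reiß and Selk [14]. It also uses Taylor expansions with independent copies, a standard device in functional estimation [13]. For the lower bound we read a volatility off a prescribed flow of laws. This idea is due to Dupire [6]; see [5] and [9] for related mimicking constructions. Changing a volatility inside a narrow band around a price is familiar from the theory of transaction costs [11].

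Section 2 constructs the estimator and Section 3 gives its rate. Section 4 proves the lower bound, and Section 5 discusses the scope of the results. The technical proofs are in the Appendix.

## 2. Estimation based on corrected local minima

Let $h\asymp n^{-\beta}$ with $h^{-1}\in\mathbb N$. We often work on the *unit scale*, measuring time in units of $h$ and prices in units of $\sqrt h$. A bin then becomes $[0,1]$, the volatility is unchanged, and the intensity becomes
$$K=nh^{3/2}.$$

Fix $\gamma\in(0,1/6)$, with $\gamma<\beta-2/3$ if $\beta>2/3$, and a large integer $r$. We group the bins into windows of $\ell$ bins. On the window starting with bin $k\in\ell\mathbb N$ we build a proxy $\widehat X_k$ for $X_{kh}$ with small conditional bias.

*Narrow bins, $\beta>2/3$.* Take $\ell=r$, $g_n=n^{\gamma-1/3}$ and $L=\lceil n^{-2/3}/h\rceil$. Define a threshold and the minima over merged bins by
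$$z_k=\min(m_{k-L},\dots,m_{k-1})+g_n,\qquad m_k^{(i)}=\min(m_k,\dots,m_{k+i-1}).$$
Let $w_1,\dots,w_r$ solve the generalized Vandermonde system $\sum_iw_i=1$ and $\sum_iw_i\,i^{(1+3l)/2}=0$ for $l=1,\dots,r-1$. Set
$$\widehat X_k=\sum_{i=1}^rw_i\Big(m_k^{(i)}\wedge z_k-\frac{\mathbf 1(m_k^{(i)}\le z_k)}{inh}\Big).\tag{2.1}$$
Each bracket is unbiased for a constant boundary below $z_k$. The threshold keeps the variance small, and the weights extrapolate to bin-width zero.

*Balanced bins, $\beta=2/3$.* Now $K\asymp1$ and the bias has to be estimated. For the minimum $m$ over $[0,1]$ on the unit scale, with $X=\sqrt v\,W$, put
$$\Upsilon(v,K)=\mathbb E[m]-K^{-1}.$$
This function is smooth by Lemma A.1. Let $f$ be $\Upsilon(\cdot,K)$ times a fixed smooth cut-off that equals one on $[1/4,4]$ and has compact support in $(0,\infty)$. Write
$$Q(x,y,z)=(y-x)^2+2(y-x)(z-y).$$
Take $\ell=3(r+\lceil n^\gamma\rceil)$ and $U_l=h^{-1}Q(m_{k+3l-3},m_{k+3l-2},m_{k+3l-1})$ for $1\le l\le\ell/3$. With $\hat v$ the average of the $U_l$ over $l>r$, set
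$$\widehat X_k=m_k-\frac1{nh}-\sqrt h\sum_{i=0}^r\frac{f^{(i)}(\hat v)}{i!}\prod_{l=1}^i(U_l-\hat v).\tag{2.2}$$

In both cases choose a block length
$$\Delta\asymp n^{2\gamma}\big(n^{-2/3}\vee nh^{2+H}\big)$$
that is a multiple of $\ell h$, and let $J=\lfloor1/\Delta\rfloor$. For $1\le j<J$ let $\xi_j$ be the average of the $\widehat X_k$ over the windows in $[j\Delta,(j+1)\Delta)$. The estimator is
$$\widehat{IV}=\sum_{j=3}^{J-1}Q(\xi_{j-2},\xi_{j-1},\xi_j).\tag{2.3}$$

## 3. The risk of the estimator

**Assumption 3.1.** The volatility is progressively measurable with values in $[1/2,2]$, and
$$\int_0^{1-u}\mathbb E\big[(\sigma_{t+u}-\sigma_t)^2\big]\,dt\le4u^{2H},\qquad 0<u<1.\tag{3.1}$$

This is the time-integrated form of the regularity condition in [1, 3]. It permits volatility jumps and is void for $H=0$. Let $\mathcal P_n(H)$ be the class of models satisfying it, and put
$$\mathcal R_n(h,H)=\inf_F\sup_{\mathcal P_n(H)}\mathbb E\big|F(m_0,\dots,m_{1/h-1})-IV\big|.$$
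The infimum is over all measurable functions $F$.

**Proposition 3.2.** Let $e_j=\xi_j-X_{j\Delta}$. If $r=r(\beta,\gamma)$ is large enough, then uniformly over $\mathcal P_n(H)$
$$\max_j\|e_j\|_4\lesssim\sqrt\Delta,\qquad \sum_j\big\|\mathbb E[e_j\,|\,\mathcal F_{j\Delta}]\big\|_2^2\lesssim\Delta .$$

The block averages thus behave like observations of $X$ with centred noise of the same size as the increments.

**Theorem 3.3.** Let $H\in[0,1/2]$ and $\beta\ge2/3$, and choose $r$ as in Proposition 3.2. Then
$$\sup_{\mathcal P_n(H)}\mathbb E\big|\widehat{IV}-IV\big|\lesssim n^{\gamma}\Big(n^{-1/3}\vee\sqrt{nh^{2+H}}\Big).$$

Since $\gamma$ can be arbitrarily small, this is the upper bound in (1.1).

## 4. Lower bound for all estimators based on local minima

**Theorem 4.1.** Let $H\in[0,1/2]$ and $K_0>0$. There are $c,C>0$ such that for all large $n$ and all $h$ with $nh^{3/2}\le K_0$,
$$\mathcal R_n(h,H)\ge\max\Big(c\,n^{-1/3},\ e^{-C\sqrt{\log n}}\sqrt{nh^{2+H}}\Big).$$

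Wider bins are unions of bins with width of order $n^{-2/3}$. Hence the lower bound $n^{-(1+2H)/6-o(1)}$ holds for every $h\gtrsim n^{-2/3}$.

The main ingredient concerns one bin on the unit scale. Let $Z_t=\min\{\mathcal Y_j:T_j\le t\}$, and let $p$ be the density of $(Z_1,X_1)$ for $X=W$. If $(R,S)$ has the tilted density $p(y,s)e^{bs-b^2/2}$, then $S\sim N(b,1)$. Denote by $\tilde p_{\mu,b,\delta}$ the density of
$$\big(R-\mu,\ (1+\delta)(S-b)\big).$$
The second coordinate is centred, as the terminal value of a martingale must be. The next result says that a martingale realizes this law up to a very small error.

**Proposition 4.2.** Fix $K_0>0$ and $\alpha\in[1/2,1)$. There are $A_0,C_1\ge1$ with the following property. Let $0<K\le K_0$, $A\ge A_0$ and $0<\epsilon\le1/2$. Put $\eta=\epsilon Ke^{-C_1A}$ and assume $K\eta\ge e^{-A^2/4}$.

For $|\mu|,|b|,|\delta|\le\eta$ there is a continuous function $a(t,z,x)$, measurable in these parameters and equal to one for $t\le1/2$, such that
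$$|a-1|\le\epsilon,\qquad|a(t,z,x)-a(t',z,x')|\le\epsilon\big(|t-t'|^{1/2}+|x-x'|\big)^\alpha.\tag{4.1}$$
Moreover, $dX_t=a(t,Z_t,X_t)^{1/2}dW_t$, $X_0=0$, has a solution for which $(Z_1,X_1)$ has a density $p^a$ with
$$\iint(1+x^2)\,|p^a-\tilde p_{\mu,b,\delta}|\,dz\,dx\le e^{-A^2/4}.\tag{4.2}$$

It is essential that $\eta$ is linear in $K$, because this determines the critical bin-width. The proposition is proved in Appendix B.

*Proof of Theorem 4.1.* By [4, Theorem 4.1], even with all quotes and $X=\sigma W$, every estimator has risk at least $cn^{-1/3}$ at $\sigma^2=1$ or at $\sigma^2=1+c'n^{-1/3}$, for suitable $c,c'>0$. This gives the first bound and settles $H=1/2$. For $H<1/2$ put
$$\alpha=\max(2H,1/2),\qquad A^2=8\log n,\qquad\epsilon=h^H/A,\qquad\eta=\epsilon Ke^{-C_1A}.$$
Then $\eta\sqrt h=nh^{2+H}e^{-C_1A}/A$. If $\eta<A^4\sqrt h$, the second bound follows from the first. So assume $\eta\ge A^4\sqrt h$. This forces $h\ge1/n$ and $K\eta\ge\eta^2\ge1/n$, and Proposition 4.2 applies. Set
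$$N=1/h,\qquad\kappa=\sqrt h/\eta\le1,\qquad\delta=\eta\sqrt\kappa/A=(\eta\sqrt h)^{1/2}/A\ \ge A\sqrt h .$$
We compare the null model $X=W$ with an alternative, in four steps.

1. *The alternative.* Work on the unit scale and define offsets by
$$\mu_0=0,\qquad\mu_{k+1}=(1-\kappa)\mu_k+\delta\zeta_k,\qquad\zeta_k=\frac{X_{k+1}-X_k}{1+\delta}.$$
If $|\mu_k|\le\eta$, let $X_{k+t}-X_k$, $t\in[0,1]$, evolve as in Proposition 4.2 with parameters $(\mu_k,\kappa\mu_k,\delta)$. Otherwise use $\sigma=1$ on that bin.

   Consider also the ideal chain in which $(m_k-X_k,X_{k+1}-X_k)$ always has conditional density $\tilde p_{\mu_k,\kappa\mu_k,\delta}$. There the $\zeta_k$ are independent and standard normal. Hence $\mu_k$ is centred normal with variance at most $\delta^2/\kappa=\eta^2/A^2$. By (4.2), we can couple the two chains so that they agree and all $|\mu_k|\le\eta$, except with probability at most $Nn^{-2}+2Ne^{-A^2/2}\to0$.

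2. *The minima do not reveal the alternative.* In the ideal chain put $R_k=m_k-X_k+\mu_k$ and $S_k=\zeta_k+\kappa\mu_k$. The recursion gives $X_k-\mu_k=\sum_{i<k}S_i$, and therefore
$$m_k=\sum_{i<k}S_i+R_k .$$
The offset $\mu_k$ is a function of $S_0,\dots,S_{k-1}$. Given the past, $(R_k,S_k)$ has density $p(y,s)e^{bs-b^2/2}$ with $b=\kappa\mu_k$. Under the null model the same representation of $m_k$ holds with independent pairs of density $p$. The Kullback–Leibler divergence of the ideal law of the minima from their null law is thus at most
$$\frac12\sum_{k<N}\kappa^2\,\mathbb E[\mu_k^2]\le\frac{N\kappa^2\eta^2}{2A^2}=\frac1{2A^2}\to0 .$$
By Pinsker's inequality and step 1, the total variation distance between the laws of the minima under the alternative and under the null tends to zero.

3. *The alternative belongs to $\mathcal P_n(H)$.* Within a bin, $Z$ jumps at rate $K(Z_t-X_t)_+$. As $\mathbb E(Z_{1/2})_+\le2/K+C$, the expected number of its jumps in the second half of the bin is bounded. So for a lag $s\le1$, the times $t$ for which $(t,t+s]$ contains such a jump or a bin edge have expected measure $O(s)$ per bin. At all other times the Hölder bound in (4.1) applies. On the original scale, the left side of (3.1) is therefore at most
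$$C\epsilon^2(1\wedge u/h)^\alpha\le CA^{-2}u^{2H}.$$

4. *Separation.* Given the past, $\int_k^{k+1}\sigma_t^2dt$ has the same mean as $(X_{k+1}-X_k)^2$. By (4.2) this mean is $(1+\delta)^2+O(n^{-2})$ if $|\mu_k|\le\eta$. The deviations from it are bounded martingale differences. Hence $IV=(1+\delta)^2+O_{\mathbb P}(\sqrt h)$, and $\mathbb P(IV\ge1+\delta)\to1$ under the alternative.

Under the null model $IV=1$. By step 2, every estimator based on the minima errs by at least $\delta/2$ with probability at least $1/2-o(1)$ in one of the two models. This proves the theorem. ∎

## 5. Discussion

Balancing signal and noise on a bin identifies the time scale on which the quotes are informative. By (1.1), the scale at which they may be compressed is finer whenever $H<1/2$. The required number of bins grows from $n^{2/3}$ at $H=1/2$ to $n^{5/6}$ at $H=0$. The obstruction is local, as the alternative of Section 4 has volatility uniformly within $o(1)$ of one.

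A bounded drift does not change (1.1). Clip the estimator to $[1/4,4]$ and remove the drift by Girsanov's theorem. Hölder's inequality then costs an arbitrarily small power in (3.1) and in the risk, and the constant $4$ in (3.1) plays no role in the upper bound.

The results have three limitations. First, the upper bound covers exogenous volatility, but the least favourable volatility reacts to the lowest quote of the current bin. We have not determined the exponent when $X$ is required to be independent of the errors, as in [4]. Second, this volatility has small jumps at the bin edges, so the lower bound uses the integrated form of (3.1). Third, the factor $n^{o(1)}$ in (1.1) remains undetermined.

## Appendix A: Proofs for Section 3

We repeatedly use the following bound. For the minimum $m$ over an interval $\mathcal T$ and $s\in\overline{\mathcal T}$,
$$|m-X_s|\le\sup_{t\in\mathcal T}|X_t-X_s|+\min_{T_j\in\mathcal T}\varepsilon_j .\tag{A.1}$$
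Given the past before $\mathcal T$, the first term is sub-Gaussian with scale $|\mathcal T|^{1/2}$ and the second is exponential with rate $n|\mathcal T|$. All our statistics have moments bounded by powers of $n$, so events of probability $O(e^{-cn^\gamma})$ are negligible.

We also use the identity, valid for all real arguments,
$$\begin{aligned}Q(y_0,y_1,y_2)={}&(x_2-x_1)^2+2(x_1-y_0)(x_2-x_1)+(x_1-y_0)^2\\&-(x_2-y_1)^2+2(y_1-y_0)(y_2-x_2).\end{aligned}\tag{A.2}$$

**Lemma A.1.** The function $\Upsilon$ extends smoothly to $(0,\infty)\times\mathbb R$, with $\Upsilon(v,0)=0$.

*Proof.* Scaling gives $\Upsilon(v,K)=\sqrt v\,\Upsilon(1,K\sqrt v)$. Let $v=1$, $M=\sup_{t\le1}|W_t|$ and $I(y)=\int_0^1(y-W_t)_+dt$. Then $\mathbb P(m>y\,|\,W)=e^{-KI(y)}$, and $I$ has slope one beyond $M$. Hence
$$\Upsilon(1,K)=\mathbb E\Big[\int_{-M}^M\big(e^{-KI(y)}-\mathbf 1(y<0)\big)dy-\frac{1-e^{-KI(M)}}K\Big].$$
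Since $I(M)\le2M$, this is an entire function of $K$. Its value at zero is $\mathbb E[M-I(M)]=\mathbb E\int_0^1W_t\,dt=0$. ∎

*Proof of Proposition 3.2.* Write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_{kh}]$. Let $\bar\sigma_k$ be the average of $\sigma$ over the preceding window, and put
$$o_k^2=\frac1{\ell h}\int_{kh}^{(k+\ell)h}\mathbb E_k(\sigma_t-\bar\sigma_k)^2\,dt .$$
Jensen's inequality and (3.1) give $\ell h\sum_k\mathbb E\,o_k^2\lesssim(\ell h)^{2H}$, where the sum runs over windows. We show that, up to negligible terms,
$$\big|\mathbb E_k[\widehat X_k-X_{kh}]\big|\lesssim nh^2\,(\ell\,o_k+h^H).\tag{A.3}$$
Since $X$ is a martingale and $\ell^{1+H}nh^{2+H}\lesssim\Delta$, the second assertion then follows from Jensen's inequality.

We compare $X$ on the window with the frozen process $X^0_t=X_{kh}+\bar\sigma_k(W_t-W_{kh})$, observed with the same errors $(T_j,\varepsilon_j)$.

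*Balanced bins.* In the frozen model the $U_l$ are conditionally independent. By (A.2), with $x_1,x_2$ the values of $X^0$ at the two inner bin edges, their mean is $v=\bar\sigma_k^2$. Given $\hat v$, the sum in (2.2) therefore has as its mean the Taylor polynomial of $f$ at $\hat v$, evaluated at $v$. The frozen bias is thus of order at most
$$\sqrt h\,\mathbb E_k|\hat v-v|^{r+1}\lesssim\sqrt h\,\ell^{-(r+1)/2}\lesssim h^{1/2+H}$$
for large $r$.

True and frozen minima differ by at most $\sup|X-X^0|$, whose conditional $L^2$-norm is $O(\sqrt{\ell h}\,o_k)$. Let $\Theta$ be the largest value of $h^{-1/2}|m_i-m_{i-1}|$ within the window, in either model. On the segment between the two vectors of minima, (2.2) is Lipschitz for the maximum norm with constant $C(1+\Theta)^{2r+1}$. By (A.1), this constant has conditional $L^2$-norm $O(\sqrt\ell)$. As $nh^2\asymp\sqrt h$, the Cauchy–Schwarz inequality gives (A.3). The first assertion follows from $\|\widehat X_k-X_{kh}\|_4\lesssim\sqrt h$.

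*Narrow bins.* By (A.1) we may assume $g_n/2\le z_k-X_{kh}\le2g_n$, which is an $\mathcal F_{kh}$-measurable event. Fix $i$, condition on $\mathcal F_{kh}$, subtract $X_{kh}$, and pass to the unit scale of the merged bin of width $ih$. The intensity becomes $K_i=i^{3/2}K$, and the threshold $z$ satisfies $n^\gamma\lesssim z\lesssim1/K$. With $S(y)=\mathbb P(m>y)$, the $i$th bracket in (2.1) has mean
$$\int_{-\infty}^z\big(S(y)-\mathbf 1(y<0)\big)dy-\frac{1-S(z)}{K_i}.\tag{A.4}$$

For $y\le z$ let $I_t=\int_0^t(y-X_s)_+ds$. Define $I^0$ and $S^0$ in the same way from $X^0$. Put $M=\sup|X|\vee\sup|X^0|$ and $V=\sup|X-X^0|$, so that $\|V\|_2\lesssim o_k$.

The process $\mathbf 1(Z_t>y)e^{K_iI_t}$ is a martingale of finite variation, bounded by $e^{K_i(z+M)}$. Under the probability $\mathbb Q$ with this density process, $W$ remains a Brownian motion. Therefore
$$S(y)-S^0(y)=\mathbb E_{\mathbb Q}\big[e^{-K_iI_1}-e^{-K_iI^0_1}\big].$$
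For $y<0$ the integrand is bounded by $K_iV\mathbf 1(M>|y|)$. For $y\ge0$ write $I_1-y=-\int X+\int(X-y)_+$, and expand the exponentials to first order around $e^{-K_iy}$. The terms $\int X$ and $\int X^0$ have $\mathbb Q$-mean zero. The rest is bounded by $K_iV\mathbf 1(M>y)+K_i^2VMe^{K_iM}$. The Cauchy–Schwarz inequality now yields
$$|S(y)-S^0(y)|\lesssim o_k\big(Ke^{-cy^2}+K^2\mathbf 1(y\ge0)\big).$$
So freezing changes (A.4) by $O(Ko_k)$, which is $O(nh^2o_k)$ on the original scale.

In the frozen model the bracket differs from $m-1/K_i$ by $(m-z-1/K_i)\mathbf 1(m>z)$. Given $W$, this has mean zero unless $\sup X^0>z$, a negligible event. By Lemma A.1, the frozen bias on the original scale is therefore
$$\sqrt{ih}\,\Upsilon(\bar\sigma_k^2,K_i)=\sqrt h\sum_{l=1}^{r-1}\frac{\partial_K^l\Upsilon(\bar\sigma_k^2,0)}{l!}K^l\,i^{(1+3l)/2}+O(\sqrt h\,K^r).$$
The weights $w_i$ cancel the sum. Choosing $r$ with $K^{r-1}\lesssim h^H$ proves (A.3).

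For the fourth moment we may also assume that $X$ oscillates by less than $g_n$ on each window. Then $|m_k^{(i)}\wedge z_k-X_{kh}|\le2g_n$. Moreover, $m_k^{(i)}\le z_k$ requires a point with $\varepsilon_j\le3g_n$ in the window. The indicators therefore contribute to $\xi_j$ at most $C/(n\Delta)$ times a Poisson variable with mean $3ng_n\Delta\ge1$. Hence $\|e_j\|_4\lesssim g_n+\sqrt\Delta\lesssim\sqrt\Delta$. ∎

*Proof of Theorem 3.3.* Apply (A.2) to the $j$th summand of (2.3), with $x_1=X_{(j-1)\Delta}$ and $x_2=X_{j\Delta}$. Note that $\xi_{j-1}$ is $\mathcal F_{j\Delta}$-measurable, and that all differences occurring in (A.2) have $L^4$-norm $O(\sqrt\Delta)$.

The first terms sum to $IV+O_{L^2}(\sqrt\Delta)$. The second terms are martingale differences with sum $O_{L^2}(\sqrt\Delta)$. The next two telescope to $O_{L^2}(\Delta)$. In the last term, $2(\xi_{j-1}-\xi_{j-2})e_j$, split off the conditional mean of $e_j$. The centred parts are martingale differences with sum $O_{L^2}(\sqrt\Delta)$. The remaining sum has $L^1$-norm at most
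$$2\Big(\sum_j\|\xi_{j-1}-\xi_{j-2}\|_2^2\Big)^{1/2}\Big(\sum_j\|\mathbb E[e_j|\mathcal F_{j\Delta}]\|_2^2\Big)^{1/2}\lesssim\sqrt\Delta .\qquad∎$$

## Appendix B: Proof of Proposition 4.2

Throughout, $A$ is large. We write $f\preceq g$ for $|f|\le e^{CA}g$, where $C$ depends only on $K_0$ and $\alpha$. In particular, all bounds are uniform as $K\to0$. We write $f\preceq_\alpha g$ if the $\alpha$-Hölder constant of $f$ in $x$ on unit intervals is also $\preceq g$.

Put $\bar f(z,x)=\int_z^\infty f(y,x)\,dy$ and
$$D(z,x)=|z|+|x-z|,\qquad d(z,x)=D(z\wedge0,x),\qquad\omega=e^{-d^2/2-Kz_+}.$$
Then $|x|\le d\le D$, and $d=|x|$ if $z\ge0$ or $z\ge x$. Where $d=O(A)$, the weight $\omega$ changes by at most a factor $e^{CA}$ over unit distances.

Fix a smooth nondecreasing function $\Lambda$ with $\Lambda(z)=0$ for $z\le0$ and $\Lambda(z)=z$ for $z\ge1$. Then $\pi=K\Lambda'e^{-K\Lambda}$ is a probability density. Let $\varphi_t$ be the $N(0,t)$-density and $\varphi^*(x)=\varphi_1(x)e^{Kx/2+K^2/24}$.

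### B.1. The density under Brownian motion

**Lemma B.1.** Let $p_t$ be the density of $(Z_t,X_t)$ for $X=W$.

(i) For $1-A^{-2}\le t\le1$, $d\le2A$ and $Kz\le2A^2$ we have $K\omega\preceq p_t\preceq K\omega$. The local Hölder constant of $p_t$ in the sense of (4.1) is also $\preceq K\omega$.

(ii) We have $p_1=\pi(z)\varphi^*(x)+K\Xi(z,x)$, where $\Xi,\nabla\Xi\preceq_\alpha e^{-D^2/2}$ for $D\le2A$.

*Proof.* Let $B$ be a Brownian bridge from $0$ to $x$ on $[0,t]$, with supremum norm $\|B\|$. Put $I=\int_0^t(z-B_s)_+ds$ and $\Gamma=\int_0^t\mathbf 1(B_s<z)ds$. Then
$$\bar p_t=\varphi_t(x)\,\mathbb E[e^{-KI}],\qquad p_t=K\varphi_t(x)\,\mathbb E[\Gamma e^{-KI}],\qquad|I-tz_+|\le\|B\|.\tag{B.1}$$
By reflection, $\varphi_t(x)\mathbb P(\min B\le z)=\varphi_t(d)$ and $\varphi_t(x)\mathbb P(B\text{ hits }z)=\varphi_t(D)$. Apply Hölder's inequality with exponent $A$, using $\|e^{K\|B\|}\|_A\le e^{CA}$. For $1-t=O(A^{-2})$ this gives
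$$\varphi_t(x)\,\mathbb E\big[e^{K\|B\|};\min B\le z\big]\preceq e^{-d^2/2},\qquad\varphi_t(x)\,\mathbb E\big[e^{K\|B\|};B\text{ hits }z\big]\preceq e^{-D^2/2},\tag{B.2}$$
provided $d=O(A)$ and $D=O(A)$, respectively. Hence $p_t\preceq K\omega$ and $\mathbf 1(x<z)\bar p_t\preceq\omega$, as long as also $Kz_+=O(A^2)$.

For the lower bound let $\bar\Phi$ be the standard normal tail. Taking Laplace transforms in $t$ shows that $\int_0^t\varphi_s(y)\varphi_{t-s}(x-y)ds=\bar\Phi(D(y,x)/\sqrt t)$. Integration over $y\in[(z\wedge0)-1,\,z\wedge0]$ gives
$$\varphi_t(x)\,\mathbb E\,\Gamma\ge\bar\Phi\big((d+2)/\sqrt t\big).$$
The event $\|B\|>4A$ has probability at most $2e^{-8A^2}$, which is negligible in comparison. So (B.1) yields $K\omega\preceq p_t$.

We turn to regularity. The Feynman–Kac equation for $\bar p_t$, differentiated in $z$, reads
$$\big(\partial_t-\tfrac12\partial_x^2\big)p_t=\Sigma:=K\mathbf 1(x<z)\bar p_t-K(z-x)_+p_t,\tag{B.3}$$
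and $\Sigma\preceq K\omega$. Use the coordinates $(y_1,y_2)=(-z,x-z)$, and let $\iota$ exchange them. Time reversal of the bridge gives $p_t\circ\iota=p_t$. The functions $d$ and $D$ are also invariant under $\iota$, and $\omega\circ\iota\preceq\omega$. Averaging (B.3) with its image gives a two-dimensional heat equation,
$$\big(\partial_t-\tfrac14\partial_{y_1}^2-\tfrac14\partial_{y_2}^2\big)p_t=\tfrac12(\Sigma+\Sigma\circ\iota).$$

We use the classical interior estimate [12]. Suppose a bounded $v$ solves this equation weakly, with bounded right side $F$, on a backward cylinder of radius $R\le1$. Then the parabolic $\alpha$-Hölder norms of $v$ and $\nabla v$ on the cylinder of half the radius are at most $CR^{-2}(\sup|v|+\sup|F|)$. With $R=1/A$ this proves (i). It also proves (ii) for $z\le3$, where $D=d+O(1)$.

For $z\ge2$, define $\bar p^\infty_t$ and $p^\infty_t$ by (B.1) with $I$ replaced by $\int_0^t(z-B_s)ds$ and $\Gamma$ by $t$. Then $p_1^\infty=Ke^{-Kz}\varphi^*(x)$. The function $p^\infty_t$ is invariant under $\iota$ and solves (B.3) with $\Sigma^\infty=K\bar p^\infty_t-K(z-x)p^\infty_t$.

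On the $\iota$-invariant set $\{z\ge x\wedge0\}$, the integrands defining $p_t,\Sigma$ agree with those defining $p^\infty_t,\Sigma^\infty$ unless $B$ hits $z$. By (B.2), both $p_t-p_t^\infty$ and $\Sigma-\Sigma^\infty$ are $\preceq Ke^{-D^2/2}$ there. The interior estimate applied to $p_t-p^\infty_t$ completes (ii). ∎

Since $\Xi$ does not depend on $A$, part (ii) also gives $|\Xi|\le e^{-D^2/2+C(1+D)}$ everywhere.

### B.2. Construction of the volatility

Let $\mathcal D=\partial_t+K(z-x)_+$. We construct a perturbation $G_t(z,x)$ of $\bar p_t$ that leads to the target and satisfies
$$\int x^j\,\mathcal DG_t(z,x)\,dx=0\qquad\text{for }j=0,1\text{ and all }t,z.\tag{B.4}$$
These two conditions will allow us to solve the forward equation for the volatility.

Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. Fix $\psi_0,\psi_1,\psi_2\in C_c^\infty(-1,1)$ with $\int x^j\psi_i\,dx=\mathbf 1(i=j)$ for $i,j\le2$.

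**Step 1: Splitting the target.** We have $\tilde p_{\mu,b,\delta}=Tp_1$, where
$$Tf(z,x)=(1+\delta)^{-1}e^{bs-b^2/2}f(z+\mu,s),\qquad s=b+x/(1+\delta).$$
By Lemma B.1, $Tp_1-p_1=\pi(z)u^0(x)+\rho^0(z,x)$ with
$$u^0=e^{-K\mu}T\varphi^*-\varphi^*,\qquad\rho^0=\big(\pi(z+\mu)-e^{-K\mu}\pi(z)\big)T\varphi^*+K(T\Xi-\Xi).$$
The first bracket in $\rho^0$ is $O(K\eta)$ and vanishes for $|z|>2$. On $\{D\le A+1\}$, the operator $T$ displaces arguments by $O(A\eta)$ and has prefactor $1+O(A\eta)$. Integrating $\nabla\Xi$ along the displacement gives $\rho^0\preceq_\alpha K\eta e^{-D^2/2}$ there.

Put $u=u^0\chi(|x|-A)$, and multiply $\rho^0$ by $\chi(D-A)$. By the Gaussian tails, the removed parts have norm $O(e^{-A^2/3})$ in $L^1((1+x^2)\,dz\,dx)$. The function $Tp_1-p_1$ has zero integral against $1$ and $x$. We restore this property by adding multiples of $\psi_0(z)\psi_0(x)$ and $\psi_0(z)\psi_1(x)$. Their coefficients are $O(e^{-A^2/3})$, hence $O(K\eta)$.

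The result is a continuous function $q^*=\pi u+\rho$ within $O(e^{-A^2/3})$ of $Tp_1-p_1$. It satisfies
$$u\preceq_\alpha\eta e^{-x^2/2},\qquad\rho\preceq_\alpha K\eta e^{-D^2/2},\qquad\iint q^*=\iint xq^*=0,\tag{B.5}$$
with $u=0$ for $|x|\ge A$ and $\rho=0$ for $D\ge A$. Let $M_j^*=\int x^ju\,dx$. Then $M_2^*\preceq\eta$. For $j=0,1$ we have the better bound $M_j^*=-\iint x^j\rho\preceq K\eta$.

**Step 2: Levels far above the price.** Let $\theta(t)$ be smooth, equal to zero for $t\le1-A^{-2}$ and to one near $t=1$, with derivatives bounded by powers of $A$. Define
$$M_0(t)=\theta(t)\Big(M_0^*+K(t-1)M_1^*+\tfrac12K^2(t-1)^2M_2^*\Big),\qquad M_1=\dot M_0/K,\qquad M_2=\dot M_1/K,$$
and $c_j=M_j-\theta M_j^*$. Then $c_j(1)=0$ and
$$c_0,c_1\preceq\eta,\qquad c_2\preceq\eta/K,\qquad\int_0^1c_2\,dt=M_1^*/K-M_2^*\int_0^1\theta\,dt\preceq\eta.\tag{B.6}$$
The function $u_t=\theta u+\sum_jc_j\psi_j$ has moments $M_0,M_1,M_2$. Hence
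$$\int x^j(\partial_t-Kx)u_t\,dx=0,\qquad j=0,1.\tag{B.7}$$
Put
$$G^1_t=e^{-Kt\Lambda(z)}\big[\theta u+\Lambda'(z)(c_0\psi_0+c_1\psi_1)+c_2\psi_2\big]+\theta\bar\rho .$$
It vanishes for $t\le1-A^{-2}$ and equals $\bar q^*$ at $t=1$. Let $F_j(t,z)=\int x^j\mathcal DG^1_t\,dx$ and $E_j(z)=\int_0^1F_j\,dt$ for $j=0,1$. We claim that these vanish for $|z|\ge A$, and that
$$F_j,\ \partial_zF_j\preceq\eta e^{-z^2/2},\qquad E_j,\ \partial_zE_j\preceq K\eta e^{-z^2/2}.\tag{B.8}$$

For $z\ge1$ we have $G^1=e^{-Ktz}u_t+\theta\bar\rho$. By (B.7),
$$F_j=K\theta e^{-Ktz}\int x^j(x-z)_+u\,dx+\int x^j\mathcal D(\theta\bar\rho)\,dx.$$
For $z\le-1$ we have $G^1=\theta(u+\bar\rho)+c_2\psi_2$. By (B.5),
$$F_j=-\dot\theta\int_{-\infty}^z\!\int x^j\rho(y,x)\,dx\,dy+K\theta\int x^j(z-x)_+(u+\bar\rho)\,dx.$$
Since $D\ge|z|\vee|x|$, both expressions and their $z$-derivatives are $\preceq K\eta e^{-z^2/2}$ and vanish for $|z|\ge A$.

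For $|z|\le1$, the function $G^1-c_2\psi_2$ and its derivatives $\partial_t,\partial_z,\partial_t\partial_z$ are $\preceq\eta e^{-x^2/2}$. As $\int x^j\psi_2=0$ and $Kc_2\preceq\eta$, the bounds on $F_j$ follow. Moreover,
$$E_j=-\int_{-\infty}^z\!\int x^jq^*(y,x)\,dx\,dy+K\int x^j(z-x)_+\int_0^1G^1_t\,dt\,dx .$$
By (B.5) and the last bound in (B.6), both terms and their $z$-derivatives are $\preceq K\eta$. This proves (B.8).

**Step 3: Levels near the price.** The four functions $1,\ x,\ (z-x)_+,\ x(z-x)_+$ of $x$ are linearly independent on $(z-1,z+1)$. Choose smooth functions $\phi_0,\dots,\phi_3$ of $(z,x)$ that are supported there and biorthogonal to them. They can be taken as combinations of fixed functions of $x-z$ with coefficients affine in $z$. Put
$$G^2_t=\sum_{j=0,1}\Big[\Big(\theta E_j-\int_0^tF_j\,ds\Big)\phi_j-\frac{\dot\theta E_j}K\,\phi_{j+2}\Big].$$
Biorthogonality gives
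$$\int x^j\mathcal DG^2\,dx=(\dot\theta E_j-F_j)-\dot\theta E_j=-F_j .$$
Also $G^2$ vanishes for $t\le1-A^{-2}$ and at $t=1$. By (B.8), $G^2$ and $\partial_zG^2$ are $\preceq_\alpha\eta\omega$.

Multiplication by a function of $z$ preserves (B.4). Hence (B.4) holds for
$$G=\chi(Kz-A^2)(G^1+G^2).$$

**Step 4: Solving for the volatility.** Define
$$q=-\partial_zG,\qquad f=-\partial_z\mathcal DG=\mathcal Dq-K\mathbf 1(x<z)G .$$
Both vanish unless $d\le A+1$ and $Kz\le A^2$. The only large term in $G$ is $c_2\psi_2\preceq\eta/K$, and it enters $q$ and $f$ with a factor $K$. Time derivatives cost only powers of $A$. Recalling that $d=|x|$ for $z\ge x\wedge0$, we obtain
$$q\preceq_\alpha\eta\omega,\qquad\partial_tq,\ f,\ \partial_tf\preceq\eta\omega .$$

By (B.4), $\int f\,dx=\int xf\,dx=0$. Therefore
$$w(t,z,x):=2\int_{-\infty}^x(x-y)f(t,z,y)\,dy=2\int_x^\infty(y-x)f(t,z,y)\,dy .$$
The weight $\omega(z,\cdot)$ decreases on both sides of $z\wedge0$. Use the first formula to the left of this point and the second to the right. This shows that $w$ also vanishes unless $d\le A+1$ and $Kz\le A^2$, and that $w,\partial_xw,\partial_tw\preceq\eta\omega$.

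By Lemma B.1(i), $q/p_t$ and $w/p_t$ and their Hölder constants are $\preceq\eta/K$. For $C_1$ large enough we thus have $p_t+q_t\ge p_t/2$, and the continuous function
$$a=\frac{p_t+w_t}{p_t+q_t}$$
satisfies (4.1). It equals one for $t\le1-A^{-2}$.

Since $\int G_t(z,x)\,dx=0$ for $z\le-A$, the function $\nu_t=p_t+q_t$ is a probability density. From (B.3), $\bar q=G$ and $\frac12\partial_x^2w=f$ we get, in the weak sense,
$$\partial_t\nu=\tfrac12\partial_x^2(a\nu)+K\mathbf 1(x<z)\bar\nu-K(z-x)_+\nu .\tag{B.9}$$
Finally, $q_1$ differs from $q^*$ only where $Kz\ge A^2-1$, and the weighted $L^1$-norm of the difference is $\preceq e^{-A^2}$. Together with step 1, this shows that $\nu_1$ satisfies (4.2).

**Step 5: Identifying the law.** Up to time $1/2$ take $X=W$. Afterwards solve $dX_t=a(t,Z_t,X_t)^{1/2}dW_t$ between successive jumps of $Z$. The Yamada–Watanabe theorem applies because $\alpha\ge1/2$. The jump rate is at most $K(Z_{1/2}-X_t)_+$, so the jumps do not accumulate.

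We have $a=1$ and $q=0$ for $z\ge z^*=A^2/K$. Extend $a$ constantly in time beyond $t=1$. Then $(t,Z_t\wedge z^*,X_t)_{t\ge1/2}$ solves the martingale problem for
$$\mathcal Ag=\partial_tg+\tfrac12a\,\partial_x^2g+K\int_x^{x\vee z}\big(g(t,y,x)-g(t,z,x)\big)dy$$
on $[1/2,\infty)\times(-\infty,z^*]\times\mathbb R$, with $g$ smooth and compactly supported. This problem is well posed, since it adds non-explosive jumps at a locally bounded rate to a well-posed diffusion. The operator satisfies the positive maximum principle and maps a dense subalgebra of $C_0$ into $C_0$.

Under these conditions, probability solutions of the forward equation are determined by their initial value [7, Proposition 4.9.19]. By (B.9), the image of $\nu_t$ under $z\mapsto z\wedge z^*$ is such a solution on $[1/2,1]$, and $\nu_{1/2}=p_{1/2}$. So $(Z_1,X_1)$ has density $\nu_1$ on $\{z<z^*\}$. The same holds on $\{z\ge z^*\}$, because $X=W$ until $Z$ falls below $z^*$. Thus $p^a=\nu_1$. ∎
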